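# On the phase coherence of weakly coupled neural oscillators in their own dipole field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the electric field of a layer of pyramidal neurons can keep that layer in phase. Starting from a compartmental circuit in an unbounded resistive medium, we obtain a coupling between cortical columns that decays like the inverse cube of their distance. We consider a periodic $L\times L$ sheet of weakly coupled oscillators with independent Gaussian detunings of size $\delta$. Near synchrony, the field is assumed attractive and the finite-range synapses non-repulsive. For the phase model we prove that, with high probability, a stable phase-coherent locked state exists if $\delta^2\log L$ is below one constant, and that none exists if it is above another. The coherence length is therefore $\exp\Theta(\delta^{-2})$ at every fixed positive field strength. Without the field it is at most polynomial in $1/\delta$, for odd or generic attractive synaptic interactions. Existence and stability extend to the full smooth network, for coupling below a threshold independent of $L$. Finally, for odd field interactions and small $\tau$, we solve the continuum limit $\delta\to0$, $\delta^2\log L\to\tau$. The rescaled phases converge to a Gaussian free field, and for sinusoidal coupling of strength $\gamma$ the order parameter converges to $(1-\tau/\pi\gamma^2)^{1/4}$.

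## 1 Introduction

Rhythms appear in the *local field potential* (LFP) and in the electroencephalogram when many parallel dendritic dipoles oscillate nearly in phase. The field of these dipoles also acts back on the neurons. Such *ephaptic* effects are weak but measurable [2, 3], and they can coordinate cortical tissue across a cut [4]. Their function is debated, because synaptic coupling is so much stronger.

Beim Graben and Rodrigues [1] derived the dendritic dipole current from a three-compartment circuit and used it as an observation model for neural networks. They left the feedback of the field open, and suggested that it might entrain local populations to synchronized activity. This raises a precise question. Can a weak dipole field sustain a form of order that much stronger local synapses cannot?

The obstacle considered here is heterogeneity. Locally coupled oscillators with random frequencies have been studied since [5, 6]. Linear theory and simulations indicate that they have no long-range phase order in two dimensions [7]. Non-odd interactions may lock their frequencies, but then produce waves with large phase differences [8, 9].

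For coupling that decays as $|x|^{-\alpha}$ in dimension $d$, the linear spin-wave theory of Chowdhury and Cross [10] identifies $\alpha=3d/2$ as the marginal exponent for phase order and predicts power-law correlations there; see also Uchida [11]. A planar dipole layer has exactly this exponent. Linearization is hard to justify in this case, since the coupling joins distant oscillators whose phase differences need not be small. Rigorous results on order in long-range rotator models, such as [12], concern identical rotators in thermal equilibrium. We know of no rigorous treatment of the marginal problem with random frequencies.

In this paper we answer the question for a periodic sheet of weakly coupled oscillators with an attractive field interaction. Section 2 derives the model. Section 3 shows that the coherence length of the phase model is exponential in $\delta^{-2}$ (Theorem 1), and that it is at most polynomial for odd or generic attractive synapses alone (Proposition 1). Section 4 constructs the stable coherent oscillation in the full network, uniformly in its size (Theorem 2). Neither theorem requires a gradient structure. Section 5 computes the limiting phase distribution for odd field interactions and small $\delta^2\log L$ (Theorem 3). The spin-wave prediction turns out to be correct only to first order.

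The main idea is to measure phases by their mean oscillation. In this norm the random phase field is small, although its maximum may be large, and the fractional Leibniz rule of Li [13] controls the nonlinearity. A convex projection then makes Gaussian concentration available. Estimating fluctuations through sensitivity to the disorder is familiar from stochastic homogenization [14], and logarithmic weak-coupling limits from critical stochastic equations [15]. The weakening of long-range couplings by phase fluctuations is known heuristically from thermal models [16].

## 2 Dipole Layer Model

We place a cortical column at each site $x\in\mathbb Z^2$ and consider configurations of period $L\ge3$. These are functions on $\mathbb T=(\mathbb Z/L\mathbb Z)^2$, which has $N=L^2$ sites. Sums over $z$ run over $\mathbb Z^2\setminus\{0\}$, and $\nabla_zu_x=u_{x+z}-u_x$. The norm $\|\cdot\|$ is that of $\ell^2(\mathbb T)$, and $\nabla u$ is the nearest-neighbour gradient. The Fourier modes are $e_k=L^{-1}e^{ik\cdot x}$ with $k\in\frac{2\pi}L\mathbb Z^2\cap(-\pi,\pi]^2$.

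### 2.1 Field Coupling

As in [1], a column has an apical compartment at potential $V_{x1}$, a perisomatic compartment at $V_{x2}$, and a spike generator. The dendritic current $I_x$ leaves compartment 1, enters compartment 2 through the resistance $R^{\rm A}$, and returns through the extracellular resistance $R^{\rm D}$. We write $p_x=V_{x1}-V_{x2}$.

From outside, a column is a sink and a source at distance $\ell$, aligned perpendicular to the sheet. In an unbounded medium of conductivity $\sigma$, with lattice spacing $d_0$, the dendritic field potential is
$$\Phi_x=R^{\rm D}I_x+\sum_zM(z)I_{x+z},\qquad M(z)=\frac1{2\pi\sigma}\Big(\frac1{d_0|z|}-\frac1{\sqrt{d_0^2|z|^2+\ell^2}}\Big).$$
Kirchhoff's law reads $R^{\rm A}I_x+\Phi_x=p_x$.

The kernel $M$ is positive and has the form $a|z|^{-3}+O(|z|^{-7/2})$. Such kernels form a Banach space on which convolution is bounded, as one sees by separating the terms within distance $|z|/3$ of $0$ and of $z$. For large $\sigma$, a Neumann series therefore gives
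$$I_x=\frac{p_x}{R_0}-\sum_z\widetilde M(z)\nabla_zp_x,\qquad R_0=R^{\rm A}+R^{\rm D}+\sum_zM(z),$$
with $\widetilde M=M/R_0^2+O(\sigma^{-2})$ in that space. We hold $R_0$ fixed and write $\widetilde M=\varepsilon\gamma J$. Here $J$ is even and
$$J(z)\ge c_J|z|^{-3},\qquad \Big|J(z)-\frac1{2\pi|z|^3}\Big|\le c_J^{-1}|z|^{-7/2},\tag{1}$$
with $c_J>0$ independent of $\sigma$. Only (1) is used below. By Riemann sums, $\sum_zJ(z)(1-\cos k\cdot z)$ is comparable to $|k|$, and asymptotic to $|k|$ as $k\to0$.

### 2.2 Neurodynamics

Let the vector $X_x$ collect the voltages, gating variables and synaptic conductances of a column. The network is
$$\dot X_x=f(X_x)+\varepsilon\Big[\delta\omega_x\,g(X_x)+\sum_zK(z)S(X_x,X_{x+z})+\gamma b\sum_zJ(z)\,p(X_{x+z}-X_x)\Big].\tag{2}$$
The functions $f,g,S$ are smooth and may contain shunting terms. The functional $p$ is linear and $b$ is a constant vector. For the circuit, $pX_x=p_x$ and $b=(1/C_1,-1/C_2,0,\dots)$, where $C_1,C_2$ are the compartment capacitances. The synaptic kernel $K\ge0$ is even, finitely supported and positive on nearest neighbours. The $\omega_x$, $x\in\mathbb T$, are independent standard normal variables.

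We assume that $\dot X=f(X)$ has a hyperbolic stable limit cycle $U$ of period $2\pi$. Its phase response curve $Z$ is the periodic solution of $Z'=-Df(U)^TZ$ with $Z\cdot U'=1$. With a bar denoting the average over a period, we assume the normalization $\overline{Z\cdot g(U)}=1$ and define
$$G(\alpha)=\overline{Z\cdot S(U,U(\cdot+\alpha))},\qquad H(\alpha)=\overline{(Z\cdot b)\,p(U(\cdot+\alpha)-U)}.$$
The usual phase model [17], in the slow time $\varepsilon t$, is
$$\dot\theta=\delta\omega-F(\theta),\qquad F(\theta)=-\sum_z\big[K(z)G(\nabla_z\theta)+\gamma J(z)H(\nabla_z\theta)\big].\tag{3}$$
In statements about (3), $G$ and $H$ may be any smooth $2\pi$-periodic functions. Except in Sec. 3.3, we assume
$$\gamma>0,\qquad H'(0)>0,\qquad G'(0)\ge0.\tag{A}$$
For example, a Stuart–Landau oscillator without shear, with $pX=X_1$ and $b=(2,0)$, has $H=\sin$.

The operator $\Lambda=DF(0)$ has the symbol
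$$\lambda(k)=\sum_z\big[G'(0)K(z)+\gamma H'(0)J(z)\big](1-\cos k\cdot z).$$
Under (A) we have $\lambda(k)\asymp|k|$, so $\|\Lambda u\|\asymp\|\nabla u\|$. Positive constants $c,C$ may depend on the fixed data, including $\gamma$ and $c_J$, but never on $L$, $\delta$ or $\varepsilon$.

### 2.3 Observation Model

Averaging Kirchhoff's law over the sheet gives the LFP
$$\frac1N\sum_x\Phi_x=\Big(1-\frac{R^{\rm A}}{R_0}\Big)\frac1N\sum_xpX_x.$$
If $X_x=U(t+\theta_x)$, the amplitude of its first harmonic is that of perfect synchrony multiplied by the *order parameter*
$$m(\theta)=\Big|N^{-1}\sum_xe^{i\theta_x}\Big|.$$

For a lattice square $Q\subset\mathbb Z^2$, let $\operatorname{osc}_Qu$ be the standard deviation of the values of $u$ on $Q$. We put
$$\Delta(\theta)=\operatorname{osc}_{[0,L)^2}\theta,\qquad \|\theta\|_*=\sup_Q\operatorname{osc}_Q\theta .$$
The latter is the norm of bounded mean oscillation (BMO). Comparing means over nested squares gives $|\nabla_zu|\le C\|u\|_*\log(2+|z|)$.

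A *locked state* of (3) is a function $\theta:\mathbb T\to\mathbb R$ for which $\delta\omega-F(\theta)$ is constant. We normalize it to have mean zero. Given a small number $\eta>0$, we call $\theta$ *coherent* if $\|\theta\|_*\le\eta$. Every square patch of a coherent sheet has order parameter at least $1-\eta^2/2$.

## 3 Phase Model

### 3.1 Leibniz Estimate

We use the following case of [13, Theorem 1.2]. For $\mathsf D=(-\nabla^2)^{1/2}$ and Schwartz functions on $\mathbb R^2$,
$$\|\mathsf D(\varphi u)-\varphi\mathsf Du-u\mathsf D\varphi\|_{L^2}\le C\|\varphi\|_{\rm BMO}\|\mathsf Du\|_{L^2}.\tag{4}$$
At the point $\xi$, the function on the left equals
$$-\frac1{2\pi}\int\frac{(\varphi(y)-\varphi(\xi))(u(y)-u(\xi))}{|y-\xi|^3}\,dy.$$
The estimate extends to bounded smooth $\varphi$. Indeed, one multiplies $\varphi$ by logarithmic cutoffs, whose BMO norms tend to zero, and applies Fatou's lemma.

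**Lemma 1.** *For complex functions $\varphi,u$ on $\mathbb T$,*
$$\Big\|\sum_zJ(z)\nabla_z\varphi\,\nabla_zu\Big\|\le C\|\varphi\|_*\|\nabla u\|,\qquad \Big\|\sum_zJ(z)\varphi_{\cdot+z}\nabla_zu\Big\|\le C\|\varphi\|_\infty\|\nabla u\|.$$

*Proof.* Call the first sum $\Gamma(\varphi,u)$. First let $u$ be finitely supported on $\mathbb Z^2$, with norms taken in $\ell^2(\mathbb Z^2)$. Choose a smooth $\chi\ge0$, supported in $[-\frac34,\frac34]^2$, whose integer translates sum to one. The interpolants $\tilde\varphi=\sum\varphi_x\chi(\cdot-x)$ and $\tilde u=\sum u_x\chi(\cdot-x)$ satisfy
$$\|\tilde\varphi\|_{\rm BMO}\le C\|\varphi\|_*,\qquad\|\mathsf D\tilde u\|_{L^2}\le C\|\nabla u\|.$$
For $|\xi-x|\le1/8$, the function in (4) is, up to sign,
$$\sum_z\nabla_z\varphi_x\int\chi(y-x-z)\frac{\tilde u(y)-u_x}{2\pi|y-\xi|^3}\,dy .$$
By (1), the integral equals
$$J(z)\nabla_zu_x+O\Big(|z|^{-7/2}|\nabla_zu_x|+|z|^{-3}\max_{|w|_\infty\le1}|\nabla_wu_{x+z}|\Big).$$
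Since $\|\nabla_zu\|\le C|z|\,\|\nabla u\|$, the total error has norm at most
$$C\|\varphi\|_*\|\nabla u\|\sum_z|z|^{-5/2}\log(2+|z|).$$
This series converges, so (4) proves the first bound for finitely supported $u$.

For periodic $u$, apply this to $\chi_nu$, where $\chi_n=\chi(\cdot/n)$. In $\ell^2(\mathbb Z^2)$,
$$\Gamma(\varphi,\chi_nu)=\chi_n\Gamma(\varphi,u)+O(\log n),\qquad \nabla(\chi_nu)=\chi_n\nabla u+O(1).$$
Dividing by $n$ and letting $n\to\infty$ gives the bound on $\mathbb T$.

The second sum is $\Gamma(\varphi,u)+\varphi\sum_zJ(z)\nabla_zu$, and the last operator has a symbol of size $O(|k|)$. ∎

Now expand $H'$ in a Fourier series. For each harmonic,
$$\sum_zJ(z)(e^{in\nabla_z\theta}-1)\nabla_zu=e^{-in\theta}\,\Gamma(e^{in\theta},u),\qquad\|e^{in\theta}\|_*\le\min(1,|n|\,\|\theta\|_*).$$
The finitely many synaptic terms can be estimated pointwise. We obtain
$$\|(DF(\theta)-\Lambda)u\|\le C_0\min(1,\|\theta\|_*)\,\|\Lambda u\|.\tag{5}$$

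### 3.2 Coherent Locking

From now on we fix any $\eta\in(0,1/(16C_0)]$, and constants may depend on it.

**Theorem 1.** *Assume (A). There are $0<\tau_0<\tau_1$ such that the phase model (3) has the following properties for all $L\ge3$ and $\delta>0$.*

*(a) If $\delta^2\log L\le\tau_0$, then with probability at least $1-e^{-c/\delta^2}$ there is exactly one coherent locked state. It is exponentially stable modulo a common phase shift.*

*(b) Outside an event of probability at most $CL^{-c}$, every coherent locked state satisfies*
$$c\,\delta\sqrt{\log L}\le\Delta(\theta)\le C\,\delta\sqrt{\log L}.$$
*In particular, outside this event there is no coherent locked state if $\delta^2\log L\ge\tau_1$.*

We use two standard facts [18]. A real Lipschitz function $\Psi(\omega)$ satisfies the Gaussian Poincaré and concentration inequalities
$$\operatorname{Var}\Psi\le\mathbb E\|\operatorname{grad}\Psi\|^2,\qquad \mathbb P(|\Psi-\mathbb E\Psi|>t)\le2e^{-t^2/(2\operatorname{Lip}(\Psi)^2)}.$$
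For a stationary random field $Y$ on $\mathbb T$, write $\mathcal S[Y](k)=\mathbb E|\langle e_k,Y\rangle|^2$. For $k\ne0$ this is a variance. Hence $\mathcal S[Y](k)\le a^2$ for $k\neq 0$ whenever $\omega\mapsto Y$ is $a$-Lipschitz in $\ell^2$.

*Proof.* For use in Sec. 4, we include a perturbation $\rho(\theta,\zeta)$, defined for $|\zeta_x|\le1$. It is required to commute with translations and to obey
$$\|\rho(\theta,\zeta)-\rho(\theta',\zeta')\|\le\tfrac1{16}\big(\|\Lambda(\theta-\theta')\|+\|\zeta-\zeta'\|\big).\tag{6}$$
For the present theorem, $\rho=0$.

*A globally defined solution.* Give the functions of mean zero the Hilbert norm $\|\Lambda\theta\|$. The coherent ones form a closed, convex, translation-invariant set. The nearest-point projection $\Pi$ onto this set is therefore 1-Lipschitz and commutes with translations. Let $P_0$ subtract the mean, let $\mathcal N=F-\Lambda$, and let $\zeta_x$ be $\delta\omega_x$ clipped to $[-1,1]$. Consider
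$$\Lambda\theta=P_0\big[\delta\omega-\mathcal N(\Pi\theta)+\rho(\theta,\zeta)\big].\tag{7}$$
By (5) and convexity, $\mathcal N\circ\Pi$ has Lipschitz constant at most $1/16$. The contraction principle gives a unique solution $\theta(\omega)$ for every $\omega$, and
$$\|\Lambda(\theta(\omega)-\theta(\omega'))\|\le2\delta\|\omega-\omega'\|.\tag{8}$$
Inserting (8) into (7) shows that $\Lambda\theta-\delta P_0\omega$ is $\delta/2$-Lipschitz.

*Fluctuations.* By uniqueness, $\theta(\omega)$ is stationary. The Poincaré inequality and the two Lipschitz bounds yield
$$\frac{\delta^2}{4\lambda(k)^2}\le\mathcal S[\theta](k)\le\frac{4\delta^2}{\lambda(k)^2}\quad(k\ne0),\qquad\text{hence}\quad\mathbb E\theta_x^2\asymp\delta^2\log L.\tag{9}$$
In two dimensions, the lattice Poincaré inequality gives $\operatorname{osc}_Qu\le C\|\nabla u\|$ for every square of side at most $L$. By (8), $\operatorname{osc}_Q\theta$ is thus a $C\delta$-Lipschitz function of $\omega$. By (9), its mean is at most $C\delta\sqrt{\log L}$.

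Up to periodicity there are at most $L^3$ such squares, and every larger square has oscillation at most $2\Delta(\theta)$. Under the hypothesis of (a) we have $L^3\le e^{3\tau_0/\delta^2}$. For small $\tau_0$, concentration and a union bound show that the event
$$\mathcal G=\Big\{\|\theta\|_*\le\eta,\ \max_x|\delta\omega_x|\le1\Big\}$$
has probability at least $1-e^{-c/\delta^2}$. On $\mathcal G$ the projection and the clipping are inactive. There, $\delta\omega-F(\theta)+\rho(\theta,\delta\omega)$ is constant.

*Conclusion.* For $\rho=0$ this proves existence. Conversely, every coherent locked state solves (7), and so equals $\theta(\omega)$. Along the linearized flow $\dot u=-DF(\theta)u$, estimate (5) gives
$$\frac d{dt}\langle u,\Lambda u\rangle\le-\|\Lambda u\|^2.\tag{10}$$
This proves (a).

Estimates (8) and (9) hold for all $L$ and $\delta$. Thus $\Delta(\theta(\omega))$ is $C\delta$-Lipschitz and has root mean square comparable to $\delta\sqrt{\log L}$. Concentration gives the bounds in (b). The last claim follows from $\Delta\le\|\theta\|_*$. ∎

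### 3.3 Comparison with Synaptic Coupling

We now switch the field off. The second half of the next proof uses the Cole–Hopf transformation of [8, 9] in the form of two inequalities.

**Proposition 1.** *In (3), let $\gamma=0$ and $G'(0)>0$. Suppose that $G'$ is even or that $G''(0)\ne0$. There are $a,\kappa>0$ such that, as $\delta\to0$ with $L\ge\delta^{-\kappa}$, the following holds with probability tending to one. Every locked state with $|\nabla_z\theta|\le a$ for all $z\in\operatorname{supp}K$ has $\Delta(\theta)\ge c/\delta$. In particular, for small $\eta$ there is no coherent locked state.*

*Proof.* We may take $G(0)=0$.

*Even $G'$.* For small $a$, replace $G$ outside $[-a,a]$ so that it is odd and $c\le G'\le C$ on $\mathbb R$. Then $F$ is the gradient of a functional that is uniformly convex on functions of mean zero. The equation $F(\theta)=\delta P_0\omega$ has a unique solution $\theta(\omega)$, which equals any locked state of the stated kind.

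Let $\psi$ be a real Fourier mode of unit norm and lowest nonzero frequency. Then
$$\frac d{dt}\langle\psi,\theta(\omega+t\psi)\rangle=\delta\langle\psi,DF^{-1}\psi\rangle\ge c\delta L^2 .$$
Conditioning on the part of $\omega$ orthogonal to $\psi$ gives
$$\mathbb P\big(|\langle\psi,\theta\rangle|\le L/\delta\big)\le\frac C{\delta^2L}.$$
Since $\Delta\ge|\langle\psi,\theta\rangle|/L$, we can take $\kappa=3$.

*Nonzero $G''(0)$.* Reversing the signs of $\theta$ and $\omega$ if necessary, assume $G''(0)>0$. Choose $0<\mu_1<G''(0)/G'(0)<\mu_2$. For small $a$ and $|\alpha|\le a$,
$$\frac{e^{\mu_1\alpha}-1}{\mu_1}\le\frac{G(\alpha)}{G'(0)}\le\frac{e^{\mu_2\alpha}-1}{\mu_2}.$$
Let $\nu=\delta\omega-F(\theta)$ be the common frequency. Put $w_j=e^{\mu_j\theta}$ and $\mathcal L_j=\Lambda+\mu_j(\nu-\delta\omega)$. Then $\mathcal L_1w_1\ge0$ and $\mathcal L_2w_2\le0$. For either pair and any $\chi$,
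$$\langle\chi w,\mathcal L(\chi w)\rangle=\langle\chi^2w,\mathcal Lw\rangle+\frac{G'(0)}2\sum_{x,z}K(z)w_xw_{x+z}(\nabla_z\chi_x)^2.\tag{11}$$
In particular, $\mathcal L_1$ is a nonnegative operator.

Set $\beta=\log(1/\delta)$ and let $\kappa\ge4$. Take a bump $\psi$ of unit norm and width $r\le1/\delta$. Then $\langle\psi,\Lambda\psi\rangle\le C/r^2$, and $\langle\omega,\psi^2\rangle$ is Gaussian with standard deviation at least $c/r$. There are at least $\delta^{-\kappa}$ disjoint translates of $\psi$. Testing $\mathcal L_1\ge0$ with the best one gives, with probability tending to one,
$$\nu\ge c\delta\sqrt{\kappa\beta}/r-C/r^2 .$$
We choose $r$ to be a large constant times $1/(\delta\sqrt{\kappa\beta})$. This gives $\nu\ge c\kappa\delta^2\beta$, with $c$ independent of $\kappa$.

Next let $n=\lceil\delta^{-3}\rceil$ and $Q=\{|x-x_0|_\infty\le2n\}$. On $Q$, write $\omega$ as the divergence of a vector field $j$, obtained by convolving $\omega1_Q$ with the gradient of the lattice potential kernel. That gradient is $O(1/(1+|x|))$ [19, Sec. 4.4], so $j$ is Gaussian with variance $O(\beta)$. Call $Q$ good if $|j|\le C\sqrt\beta$ on $Q$. For suitable $C$ this has probability at least $1-\delta$.

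If $Q$ is good and $\varphi$ is supported in $|x-x_0|\le n$, summation by parts gives
$$|\langle\omega,\varphi^2\rangle|\le C\sqrt\beta\,\|\varphi\|\,\|\nabla\varphi\|.$$
For large $\kappa$ it follows that $\langle\varphi,\mathcal L_2\varphi\rangle\ge\delta^2\beta\|\varphi\|^2$.

We apply this to $\varphi=\chi w_2$, where $\chi=(e^{-\delta|x-x_0|}-e^{-\delta n})_+$. For $z\in\operatorname{supp}K$ we have $|\nabla_z\chi|\le C\delta(\chi+e^{-\delta n})$, and $w_2$ changes by a bounded factor. Hence (11) gives
$$\beta\|\chi w_2\|^2\le C\|\chi w_2\|^2+Ce^{-2\delta n}\sum_Qw_2^2 .$$
For small $\delta$ this forces $\max_Q\theta-\theta_{x_0}\ge c\delta^{-2}$.

Because the gradient of $\theta$ is bounded, $Q$ contains two sets of at least $c\delta^{-4}$ sites each, between which the phases differ by at least $c\delta^{-2}$. Thus $\sum_Q\theta_x^2\ge c\delta^{-8}\ge c'\delta^{-2}|Q|$. Finally, cover a quarter of $\mathbb T$ by disjoint such squares. By Markov's inequality, at least half are good with probability at least $1-2\delta$. Then $\Delta\ge c/\delta$. ∎

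## 4 Compartmental Model

Classical averaging would transfer Theorem 1 to the network (2) only for $\varepsilon$ below a threshold depending on $L$. Lemma 1 removes this dependence.

**Theorem 2.** *Assume (A). There is $\varepsilon_0>0$, independent of $L$ and $\delta$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\delta^2\log L\le\tau_0$, then with probability at least $1-e^{-c/\delta^2}$ the network (2) has an orbitally exponentially stable periodic solution*
$$X_x(t)=U(\Omega t+\theta_x)+O(\varepsilon),\qquad\Omega=1+O(\varepsilon),$$
*with $\theta$ coherent. The errors are uniform in $x$, $t$ and $L$. Outside a further event of probability at most $CL^{-c}$,*
$$\sup_t\Big|\frac1N\sum_xpX_x(t)-pU(\Omega t)\Big|\le C(\delta^2\log L+\varepsilon).$$

The next two subsections contain the proof.

### 4.1 Periodic Solution

Fix an arbitrary $\theta$, and $\zeta$ with $|\zeta_x|\le1$. We seek numbers $\nu_x$ and $2\pi$-periodic profiles $U_x=U+\varepsilon Y_x$, with $\overline{Z\cdot Y_x}=0$, such that
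$$(1+\varepsilon\nu_x)U_x'=f(U_x)+\varepsilon B_x .$$
Here $B_x(s)$ is the bracket in (2), with $\delta\omega_x$, $X_x$ and $X_{x+z}$ replaced by $\zeta_x$, $U_x(s)$ and $U_{x+z}(s+\nabla_z\theta_x)$. Equivalently,
$$Y_x'-Df(U)Y_x+\nu_xU'=B_x+\varepsilon\big(f_2(Y_x)-\nu_xY_x'\big),\tag{12}$$
where $\varepsilon^2f_2(Y)=f(U+\varepsilon Y)-f(U)-\varepsilon Df(U)Y$.

By hyperbolicity, the left side is an isomorphism from $\{Y\in W^{j+1,2}:\overline{Z\cdot Y}=0\}\times\mathbb R$ onto the periodic Sobolev space $W^{j,2}$, for $j=0,1$. The number $\nu_x$ is the average of $Z$ times the right side.

The unknowns enter the right side only with a factor $\varepsilon$, shifts are isometries, and $\sum J<\infty$. Hence (12) is a contraction on a fixed ball in the norm $\max_x(\|Y_x\|_{W^{2,2}}+|\nu_x|)$, for small $\varepsilon$ and uniformly in $\theta,\zeta,L$. The right side is a $C^1$ map into $W^{1,2}$, so the solution is $C^1$ in $(\theta,\zeta)$.

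Differentiate (12) in a direction $(u,\dot\zeta)$, and measure the right side in $\ell^2(\mathbb T;L^2)$. By Young's inequality, the terms containing the derivatives $(\dot Y,\dot\nu)$ are bounded by $C\varepsilon$ times the norm of these in $\ell^2(\mathbb T;W^{1,2}\times\mathbb R)$. They can be absorbed on the left. The remaining detuning and synaptic terms are bounded by $C(\|\dot\zeta\|+\|\nabla u\|)$.

The remaining field term is $\gamma b$ times
$$\sum_zJ(z)\,pU_{x+z}'(s+\nabla_z\theta_x)\,\nabla_zu_x .$$
Its $n$th Fourier coefficient in $s$ is
$$e^{-in\theta_x}\sum_zJ(z)\varphi^n_{x+z}\nabla_zu_x,\qquad\varphi_y^n=in\,p\widehat U_y(n)\,e^{in\theta_y}.$$
The $W^{2,2}$ bound gives $\|\varphi^n\|_\infty\le C/|n|$. By Lemma 1 and Parseval's identity, this term is bounded by $C\|\nabla u\|$.

The same estimates show that replacing every $U_y$ by $U$ changes these terms by at most $C\varepsilon(\|\dot\zeta\|+\|\nabla u\|)$. After this replacement, their average against $Z$ is exactly $\dot\zeta-DF(\theta)u$. We conclude that
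$$\nu=\zeta-F(\theta)+\rho(\theta,\zeta),$$
where $\rho$ satisfies (6) with $C\varepsilon$ in place of $1/16$. By uniqueness, $\rho$ commutes with translations.

Now let $\theta$ solve (7) with this $\rho$. On $\mathcal G$ all $\nu_x$ equal one number $\nu$. Then $X_x(t)=U_x(\Omega t+\theta_x)$, with $\Omega=1+\varepsilon\nu$, solves (2). The last estimate of the theorem follows from Taylor's formula, since $\theta$ has mean zero and (8), (9) give $\Delta^2\le C\delta^2\log L$ with the stated probability.

### 4.2 Stability

Use the time $s=\Omega t$. At site $x$, the functions $U$ and $Z$ are evaluated at $s+\theta_x$. Write a solution of the variational equation as $u_xX_x'+y_x$, with $Z\cdot y_x=0$. Since $X'$ is itself a solution, the scalars $u_x$ enter only through differences:
$$u_x'X_x'+y_x'-Df(U)y_x=\frac\varepsilon\Omega\sum_z\big[K(z)\,\partial_2S\,X_{x+z}'+\gamma J(z)\,b\,pX_{x+z}'\big]\nabla_zu_x+O(\varepsilon\|y\|).$$
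Error terms are measured in $\ell^2(\mathbb T)$.

By Lemma 1 the sum is $O(\|\nabla u\|)$. It changes by $O(\varepsilon\|\nabla u\|)$ when every $X_x$ is replaced by $U(s+\theta_x)$. Moreover, $Z\cdot(y_x'-Df(U)y_x)=0$. Taking the scalar product with $Z$, and substituting back, we get
$$u'=\varepsilon\mathcal P(s)u+O(\varepsilon\|y\|+\varepsilon^2\|\nabla u\|),\qquad y'=Df(U)y+O(\varepsilon\|y\|+\varepsilon\|\nabla u\|).$$
The operator $\mathcal P$ is periodic, satisfies $\|\mathcal Pu\|\le C\|\nabla u\|$, and has average $-DF(\theta)$.

Put $w=u-\varepsilon\big(\int_0^s(\mathcal P+DF(\theta))\big)u$. This change of variables is periodic, $\|w-u\|\le C\varepsilon\|\nabla u\|$, and
$$w'=-\varepsilon DF(\theta)w+O(\varepsilon\|y\|+\varepsilon^2\|\nabla w\|).$$
Stability of the cycle provides a periodic quadratic form $q$, positive definite on $Z^\perp$, whose derivative along $y'=Df(U)y$ is $-|y|^2$ there. Using (10), the function $\mathcal E=\langle w,\Lambda w\rangle+\sum_xq(y_x)$ satisfies
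$$\mathcal E'\le-(\varepsilon-C\varepsilon^2)\|\Lambda w\|^2-(1-C\varepsilon)\|y\|^2+C\varepsilon\|\Lambda w\|\,\|y\|\le-\frac\varepsilon2\|\Lambda w\|^2-\frac12\|y\|^2$$
for small $\varepsilon$. It is positive definite modulo the direction $X'$. Hence all Floquet multipliers except the simple trivial one lie inside the unit circle. This proves Theorem 2. ∎

## 5 Continuum Model

When $\delta^2\log L$ has a positive limit, the nonlinearity survives. Define the effective stiffness
$$h(v)=\mathbb E\,H'(\sqrt{2v}\,\omega_0).$$

**Theorem 3.** *Assume (A), let $H$ be odd, and take $\tau_0$ small enough. Let $\delta\to0$ and $\delta^2\log L\to\tau\in(0,\tau_0)$. Let $\theta$ be the state of Theorem 1, or the state constructed in Theorem 2 with $\varepsilon\to0$ at any rate. Define $v(\tau)$ by*
$$2\pi\gamma^2\int_0^{v(\tau)}h(v)^2\,dv=\tau.\tag{13}$$

*(a) For every Lipschitz function $\varphi$, in probability,*
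$$N^{-1}\sum_x\varphi(\theta_x)\to\mathbb E\,\varphi\big(\sqrt{v(\tau)}\,\omega_0\big).$$
*In particular $m(\theta)\to e^{-v(\tau)/2}$. For $H=\sin$,*
$$m(\theta)\to\Big(1-\frac\tau{\pi\gamma^2}\Big)^{1/4}.\tag{14}$$

*(b) The field $\gamma h(v(\tau))\,\theta/\delta$, rescaled to the unit torus, converges to the Gaussian free field of covariance $(-\nabla^2)^{-1}$. Convergence is in law, for any finite set of Fourier coefficients.*

Neither $K$ nor $G$ appears in these limits. For the proof we work with the solution $\theta(\omega)$ of (7), which agrees with the state in question on $\mathcal G$.

### 5.1 Gaussian Approximation

Put $h_z=\mathbb EH'(\nabla_z\theta_x)$. Then $h_z=h_{-z}$, and $h_z=H'(0)+O(\sqrt{\tau_0})$ by (9). Let $A$ be the operator with symbol
$$a(k)=\sum_z\big[G'(0)K(z)+\gamma J(z)h_z\big](1-\cos k\cdot z).$$
For small $\tau_0$ we have $a(k)\asymp|k|$. We compare $\theta$ with the Gaussian field $\theta^{\rm G}=\delta A^{-1}P_0\omega$.

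By (7),
$$A(\theta-\theta^{\rm G})=P_0(\rho+\Xi_0+\Xi_1+\Xi_2),$$
where $\Xi_0=\mathcal N(\theta)-\mathcal N(\Pi\theta)$ and
$$\Xi_1=\sum_zK(z)\big[G(\nabla_z\theta)-G'(0)\nabla_z\theta\big],\qquad\Xi_2=\gamma\sum_zJ(z)\big[H(\nabla_z\theta)-h_z\nabla_z\theta\big].$$
We bound the four spectra at $k\ne0$ using the Poincaré inequality and (8).

- The field $\rho$ is $C\varepsilon\delta$-Lipschitz, so $\mathcal S[\rho]\le C\varepsilon^2\delta^2$.
- The field $\Xi_0$ is $C\delta$-Lipschitz by (5). It vanishes on $\mathcal G$, and so does its gradient almost everywhere on $\mathcal G$. Hence $\mathcal S[\Xi_0]\le C\delta^2e^{-c/\delta^2}$.
- For $z\in\operatorname{supp}K$, (9) gives $\mathbb E|G'(\nabla_z\theta_x)-G'(0)|^2\le C\delta^2$. Hence $\mathcal S[\Xi_1]\le C\delta^4$.

For $\Xi_2$, put $b_z=H'(\nabla_z\theta)-h_z$. Since $H'$ is even, the derivative of $\Xi_2$ with respect to $\theta$ is the symmetric operator $\frac\gamma2\sum_zJ(z)\nabla_z^*b_z\nabla_z$. Therefore
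$$\mathcal S[\Xi_2](k)^{1/2}\le C\delta\sum_zJ(z)T_z(k),\qquad T_z(k)^2=\mathbb E\|\Lambda^{-1}\nabla_z^*(b_z\nabla_ze_k)\|^2 .$$
In Fourier variables,
$$T_z(k)^2\le C\min(1,|k||z|)^2\,\frac1N\sum_{q\ne0}\mathcal S[b_z](q-k)\,\min(|z|,|q|^{-1})^2.\tag{15}$$
The field $b_z$ is centred, bounded and $C\delta|z|$-Lipschitz. Consequently,
$$\max_q\mathcal S[b_z](q)\le C\delta^2|z|^2,\qquad N^{-1}\sum_q\mathcal S[b_z](q)\le C.$$
We use the first bound in (15) for $|q|\le1/(\delta|z|)$, and the second elsewhere. This gives
$$T_z(k)\le C\delta\sqrt{\log(1/\delta)}\;|z|\min(1,|k||z|).\tag{16}$$
Summing (15) over $k$ and using only the second bound gives
$$N^{-1}\sum_kT_z(k)^2\le C\log L\le C\delta^{-2}.\tag{17}$$

For $r\ge2\pi/L$, define the shell norm
$$\|\varphi\|_r^2=\frac1{Nr^2}\sum_{r\le|k|<2r}|\varphi(k)|^2,$$
so that $\|1\|_r\le C$. Apply (16) for $|z|\le\delta^{-2}/r$, and (17) for larger $z$. Then
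$$\sum_zJ(z)\|T_z\|_r\le C\delta\log^{3/2}(1/\delta)+C\,\frac{r\delta^2}{r\delta}\le C\delta\log^{3/2}(1/\delta).$$
Combining the four spectra, we obtain, uniformly in $r$,
$$\frac1N\sum_{r\le|k|<2r}\mathcal S[\theta-\theta^{\rm G}](k)\le C\delta^2\big(\varepsilon^2+\delta^2\log^3(1/\delta)\big),\tag{18}$$
where $\varepsilon=0$ for the phase model. There are $O(\delta^{-2})$ dyadic shells. Hence
$$\mathbb E(\theta_x-\theta^{\rm G}_x)^2\to0.\tag{19}$$

### 5.2 Self-Consistency

It remains to determine $a(k)$. Put
$$v_z=\frac{\delta^2}N\sum_{q\ne0}\frac{1-\cos q\cdot z}{a(q)^2},\qquad v^{(r)}=\frac{\delta^2}N\sum_{|q|\ge r}\frac1{a(q)^2}.$$
The variance of $\nabla_z\theta^{\rm G}_x$ is $2v_z$. By (19), $h_z=h(v_z)+o(1)$ uniformly in $z$. Also, $h$ is Lipschitz, because $h'(v)=\mathbb EH'''(\sqrt{2v}\,\omega_0)$.

Let $r=|k|$ with $0<r\le\delta$. In $v_z-v^{(r)}$, the modes $|q|<r$ contribute $O(\delta^2r^2|z|^2)$. By Parseval's identity, the other modes contribute a function of $z$ whose squared $\ell^2(\mathbb T)$ norm is at most
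$$C\delta^4N^{-1}\sum_{|q|\ge r}|q|^{-4}\le C\delta^4/r^2 .$$

Consider the weights $J(z)(1-\cos k\cdot z)/r$. Their total mass is $1+o(1)$. For fixed $n$, their mass outside the annulus $1/n\le r|z|\le n$ is $O(1/n)$. Inside it they are at most $Cnr^2$, and the annulus covers $\mathbb T$ at most $Cn^2$ times. By the Cauchy–Schwarz inequality, the weighted sum of $|v_z-v^{(r)}|$ over the annulus is $O_n(\delta^2)$. The synaptic part of $a(k)$ is $O(r^2)$. Letting $\delta\to0$ and then $n\to\infty$, we find
$$a(k)=|k|\big(\gamma h(v^{(|k|)})+o(1)\big)\quad\text{uniformly for }0<|k|\le\delta.\tag{20}$$

Now let $v_\delta(s)=v^{(r)}$ with $r=e^{-s/\delta^2}$. This function is nondecreasing, starts at $O(\delta^2)$, and has increments at most $C|s-s'|+C\delta^2$. Every sequence therefore has a subsequence along which $v_\delta$ converges uniformly on $[0,\tau]$ to a Lipschitz function $v$. For small $\tau_0$, we have $h\ge H'(0)/2$ on the range of these functions.

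The measure that puts mass $\delta^2N^{-1}|q|^{-2}$ at $s=\delta^2\log(1/|q|)$, for each $q\ne0$, converges to $ds/2\pi$ on $[0,\tau]$. The modes $|q|>\delta$ have total mass $o(1)$. Inserting (20) into the definition of $v^{(r)}$ yields
$$v(s)=\int_0^s\frac{ds'}{2\pi\gamma^2h(v(s'))^2}.$$
The unique solution is given by (13). Thus $\operatorname{Var}\theta_x^{\rm G}=v^{(2\pi/L)}\to v(\tau)$.

Together with (19), this gives convergence of the expectations in (a). By (8), the average $N^{-1}\sum\varphi(\theta_x)$ is $C\delta$-Lipschitz in $\omega$, so it converges in probability. For $H=\sin$ we have $h(v)=e^{-v}$, and (13) becomes $e^{-2v}=1-\tau/\pi\gamma^2$. This is (14).

For (b), fix $j\in\mathbb Z^2\setminus\{0\}$ and let $k=2\pi j/L$. By (18), the Fourier coefficient $L^{-1}\langle e_k,\theta\rangle/\delta$ differs from $\langle e_k,\omega\rangle/(La(k))$ by $o(1)$ in mean square. By (20),
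$$La(k)\to2\pi|j|\,\gamma h(v(\tau)).$$
This identifies the Gaussian free field and proves Theorem 3. ∎

## 6 Discussion

We have closed the feedback loop left open in [1] for a sheet of weakly coupled oscillators. Take attractive synapses as in Proposition 1, of any fixed strength, and an attractive field of any fixed positive strength. For small $\delta$ and all sizes
$$\delta^{-\kappa}\le L\le e^{\tau_0/\delta^2},$$
the phase model has, with high probability, a stable coherent state when the field is present and no coherent locked state when it is absent. The reason is that synapses resist a long phase wave with stiffness of order $|k|^2$, whereas the dipole field provides stiffness of order $|k|$. For the same reason the sign in (A) matters. If $H'(0)<0$, then $\lambda(k)<0$ for small $k$, and the field destabilizes the synchronous state of a large homogeneous sheet.

Theorem 3 also supplies an observation model. In its regime, the LFP is the waveform of a single column averaged over a Gaussian phase of variance $v(\tau)$, and this variance does not depend on the synapses between columns. For sinusoidal coupling, linear theory gives $m=\exp(-\tau/4\pi\gamma^2)$, a pure power of $L$. The exact law (14) is smaller, because phase fluctuations at short distances weaken the coupling at longer ones.

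Several questions remain open. The constant $\tau_0$ depends on the field strength and is not explicit, so we make no quantitative physiological claim. Formula (14) suggests a transition at $\tau=\pi\gamma^2$, but it is proved only for $\tau<\tau_0$. Stability is local, and convergence from arbitrary initial phases is not shown. The limit law for non-odd $H$ is unknown. Finally, the model omits noise, delays, resets and ionic diffusion, and it assumes conducting tissue on both sides of the layer. An insulating boundary would cancel the inverse-cube tail on which the results depend.
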